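\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ev}{\mathbf{E}\,}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}\,}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calE}{\mathcal{E}}

\parskip=\medskipamount
\begin{document}

\begin{titlepage}

\begin{center}
{\Large\bf Non-Monotone Effects of Bagging:\\[2mm]
Sharp Comparison of Resample Sizes\\[2mm] for Statistical Functionals}\\[1cm]
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

\begin{abstract}
Bagging replaces a statistical functional by its average over the
empirical distributions of $M$ draws. Buja and Stuetzle showed that the
von Mises expansion of the result stops at order $M$, and they read $M$
as a smoothing parameter. One would then expect a larger $M$ to alter a
functional less, at least up to a constant factor. For Bernoulli data
this follows from a theorem of Totik and of Knoop and Zhou.

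We show that it is false in general, and we determine by how much. There
is a functional with values in $[0,1]$ that $M$-bagging moves by
$O(M^{-1/3})$ at every distribution, while $2M$-bagging moves one of its
values from above $0.99$ to below $0.01$. The exponent is optimal. On an
infinite sample space and for every $N>M$, the largest ratio of the
uniform effects of $N$-bagging and $M$-bagging has order
$1+(\eta^2M)^{1/3}$, where $\eta=\min(M/N,\,1-M/N)$. On $d$ points, the
largest ratio over all $N>M$ has order $\min(\sqrt d,\,M^{1/3})$.
Equivalently, doubling the sample size can multiply the maximal bias of a
plug-in estimator by this factor, and by no more.
\end{abstract}

\end{titlepage}

\section{Notations, Definitions and Assumptions for Comparing Resample Sizes}

The sample space $\calX$ is a standard Borel space with $d$ points,
$2\le d\le\infty$; the case $d=\infty$ covers countable and continuous
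spaces alike. A functional is a bounded measurable real function $\theta$
of a probability measure $F$ on $\calX$, and
$\|\theta\|=\sup_F|\theta(F)|$. Let $F_M$ be the empirical distribution
of $M$ independent draws from $F$. Buja and Stuetzle (2016) extend the
bagging procedure of Breiman (1996) to functionals by setting
\[
B_M\theta(F)=\theta^B_M(F)=\mathbf{E}_F\,\theta(F_M).
\]
They prove that the von Mises expansion of $B_M\theta$ has no terms
beyond order $M$. They take this to confirm the picture in which a small
$M$ corresponds to a large bandwidth.

A bandwidth normally controls two things: how regular the output is, and
how far the output is from the input. The length of the expansion
concerns the first. We ask how far the conclusion extends to the second,
which is measured by
\[
b_M(\theta)=\|B_M\theta-\theta\|.
\]
This quantity is also the maximal bias of the plug-in estimator based on
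$M$ observations. For $N>M\ge2$, let $R_d(M,N)$ be the smallest constant
such that
\[
b_N(\theta)\le R_d(M,N)\,b_M(\theta)\qquad\text{for all functionals }\theta .
\]
Both $M$ and $N$ are resample sizes here. If the bandwidth picture were
accurate, $R_d(M,N)$ would be bounded.

There is classical evidence that it should be. For finite $d$, $B_M$ is
the Bernstein operator on a simplex. For $d=2$ and continuous $\theta$,
Totik (1994) and Knoop and Zhou (1994) proved that $b_M(\theta)$ is
comparable, with absolute constants, to the Ditzian--Totik modulus
$\omega^2_\varphi(\theta,M^{-1/2})$. The modulus is monotone, so
$b_N(\theta)$ is at most a constant times $b_M(\theta)$. See Jiao, Han
and Weissman (2018) for statistical uses of this theorem. Ditzian and
Zhou (1993) give direct and converse estimates on a simplex of fixed
dimension. For the related Bernstein--Durrmeyer operators, Draganov
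(2018) obtains some converse inequalities whose constants do not depend
on the dimension. A negative result of a different kind is due to
Kolomoitsev (2026): in $L_p[0,1]$ with $p<\infty$, where the norm does
not see the sampling nodes, the errors of different Bernstein operators
cannot be compared at all. For the uniform norm we know of no earlier
lower bound on $R_d(M,N)$ that grows with $d$ or $M$.

Write $C$ for absolute constants, which may change from line to line, and
$\asymp$ for equality up to such constants. We will show that
\[
R_\infty(M,N)\asymp 1+(\eta^2M)^{1/3},\qquad
\eta=\min\Big(\frac MN,\,1-\frac MN\Big),
\]
and that
\[
R_d(M,2M)\asymp\sup_{N>M}R_d(M,N)\asymp\min(\sqrt d,\,M^{1/3}).
\]

The reason is that on a large sample space a distribution records how
much resampling it has undergone. There is a ``clock'' that a resample of
size $n$ advances by about $M/n$. A functional that is periodic in the
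clock hardly notices $M$-bagging, which is a whole tick, but it is
reversed by $2M$-bagging, which is half a tick. The clock stays accurate
for about $\min(\sqrt d,M^{1/3})$ ticks. A known relative of this effect
is the failure of norm continuity for heat semigroups in infinite
dimensions (Desch and Rhandi 1998).

Sections 4 and 5 build the example. Sections 6 and 7 show that no
functional does worse. As in Knoop and Zhou (1994), the upper bounds come
from iterating the operator.

\section{Preliminaries 1: Repeated Bagging as Merging of Draws}

Fix $M\ge2$ and write $B=B_M$ and $B_\infty=I$. Repeated resampling is
the Wright--Fisher model, whose link with iterated Bernstein operators is
described by Konstantopoulos, Yuan and Zazanis (2018). We read it
backwards in time, following Kingman (1982).

Given a functional $\phi$, put
$h(x_1,\dots,x_M)=\phi(\frac1M\sum_i\delta_{x_i})$. Let $\pi$ be a
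partition of $\{1,\dots,M\}$ into $|\pi|$ blocks. Define $h_\pi(F)$ as
the expectation of $h$ when each block receives an independent draw from
$F$, shared by all arguments in that block. Then
$\|h_\pi\|\le\|\phi\|$, and $B\phi=h_{\pi_0}$ for the partition $\pi_0$
into singletons.

Let $P_n$ be the transition matrix that throws the blocks independently
and uniformly into $n$ boxes and merges those that share a box. It tends
to $P_\infty=I$ as $n\to\infty$. A draw from $F_n$ is a uniform choice
among $n$ independent draws from $F$, so
$B_nh_\pi=\sum_{\pi'}P_n(\pi,\pi')h_{\pi'}$. Let $(\pi_t)$ be the Markov
chain with matrix $P_M$ started at $\pi_0$, and let $\mu_t$ be the law of
$\pi_t$. Then
\begin{equation}\label{dual}
B_nB^{t+1}\phi=\sum_\pi(\mu_tP_n)(\pi)\,h_\pi
\qquad(t\ge0,\ 1\le n\le\infty).
\end{equation}

The von Mises expansion of $h_\pi$ stops at order $|\pi|$, and we need to
know how fast $A_t=|\pi_t|$ decreases. A box that receives $j\ge1$ blocks
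lowers their number by $j-1\ge\binom j2-\binom j3$. Given $A_t=k\le M$,
the expected decrease is therefore at least
\[
\binom k2\frac1M-\binom k3\frac1{M^2}\ \ge\ \frac{(k-1)^2}{3M}.
\]
For real $r\ge1$ put $y_t=\Ev(A_t-1)^r$, which is positive. From
$(A_{t+1}-1)^r\le(A_t-1)^{r-1}(A_{t+1}-1)$ and Jensen's inequality we get
$y_{t+1}\le y_t(1-y_t^{1/r}/(3M))$. Hence
$y_{t+1}^{-1/r}\ge y_t^{-1/r}+1/(3rM)$. Since $y_0^{-1/r}\ge1/M$,
\begin{equation}\label{moments}
\Ev(A_t-1)^r\le\Big(\frac{3rM}{t+1}\Big)^r .
\end{equation}

Now let $Q$ be any convex combination of $I$ and $B$. If $|\pi|=1$, then
$h_\pi$ is linear in $F$ and is fixed by both $B_N$ and $Q$. By
(\ref{dual}) and (\ref{moments}), it follows that
$\|(B_N-Q)B^T\theta\|\to0$ as $T\to\infty$. With $\phi=\theta-B\theta$ we
have $\theta=\sum_{t<T}B^t\phi+B^T\theta$, and so
\[
B_N\theta-\theta=(Q\theta-\theta)+\sum_{t\ge0}(B_N-Q)B^t\phi .
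\]
Here $\|\phi\|=b_M(\theta)$ and $\|Q\theta-\theta\|\le b_M(\theta)$. Each
operator $(B_N-Q)B^t$ has norm at most $2$. Using this for $t=0$, we
obtain
\begin{equation}\label{compare}
R_d(M,N)\le3+\sum_{t\ge1}\|(B_N-Q)B^t\| .
\end{equation}

\section{Preliminaries 2: Bounds from the ANOVA Expansion}

We use the inequality of Efron and Stein (1981) in the following form
(Boucheron, Lugosi and Massart 2013, Theorem 3.1). If $Y$ is a bounded
symmetric function of $k$ i.i.d.\ variables and $Y'$ is any function of
the last $k-1$ of them, then $\Var Y\le k\,\Ev(Y-Y')^2$.

Throw $k\le n$ balls independently and uniformly into $n$ boxes. A prime
will mark a statistic computed without the first ball. Let
$Y=\sum a(j)$, where the sum runs over the occupied boxes and $j$ is the
number of balls in the box. Assume $0\le a(j)\le2^j$, and $a(j)=0$ for
$j<r$, where $r\ge2$. Let $\nu$ be the number of other balls in the box
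of the first ball. Then $\Prob(\nu=i)\le(k/n)^i/i!$ and
$|Y-Y'|\le2^{\nu+1}1\{\nu\ge r-1\}$. Also
$\Ev Y\le k\,\Ev2^{\nu+1}\le Ck$. Therefore
\begin{equation}\label{occ}
\Ev(Y-Y')^2\le C\Big(\frac kn\Big)^{r-1},\qquad
\Var Y\le C\frac{k^r}{n^{r-1}},\qquad \Ev Y^2\le Ck^2 .
\end{equation}
The statistics we need are
\[
J=\sum(j-1),\qquad S=\sum\binom j2,\qquad W=\sum(2^{j-1}-1),\qquad V=W-J .
\]
The bounds (\ref{occ}) hold for $J$ and $S$ with $r=2$, for $S-J$ and $V$
with $r=3$, and for $W-S$ with $r=4$.

One nonlinear combination will also occur. The difference $J-J'$ is $0$
or $1$, and given the other balls it is $1$ with probability at most
$k/n$. Removing the first ball changes $\binom J2+JV$ by
$(J-J')(J'+V')+J(V-V')$. Since $J'\le J\le k$, the mean square of this
change is at most $Ck^3/n$ by (\ref{occ}). Thus
\begin{equation}\label{nonlin}
\Var\Big(\binom J2+JV\Big)\le C\frac{k^4}n .
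\end{equation}

The last bound is used only in Section 7. Let $\calX$ be finite, let $G$
be a probability measure, and let $m\ge2$. For a signed measure $\Xi$ on
$\calX^2$ define the seminorm
\[
[\Xi]_G=\sup_f\Big|\int f\,d(\Xi\otimes G^{\otimes(m-2)})\Big| ,
\]
where $f$ runs over the symmetric functions on $\calX^m$ with $|f|\le1$.
Clearly $[\Xi]_G\le\|\Xi\|_1$, the sum of the absolute masses. Suppose
that both marginals of $\Xi$ vanish and that $\Xi$ has a density with
respect to $G\otimes G$. Then the integral equals $\int\alpha_2\,d\Xi$,
where $\alpha_2$ is the second ANOVA term of $f$ under $G$. Orthogonality
of the ANOVA terms gives $\binom m2\mathbf{E}_G\,\alpha_2^2\le1$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{anova}
[\Xi]_G\le\frac2m\Big(\sum_{y,z}\frac{\Xi(y,z)^2}{G(y)G(z)}\Big)^{1/2}.
\end{equation}

\section{A Warm-Up Exercise: The Collision Probability as a Clock}

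Choose a set $\calX_0$ of $d_0=\min(d,M)$ sample points, and let $U$ be
the uniform distribution on it. Define
\[
q(F)=\sum_{x\in\calX_0}F(\{x\})^2,\qquad
\tau(F)=M\,\frac{q(F)-1/d_0}{1-1/d_0}.
\]
Starting from $U$, take successive resamples of sizes $n_1,\dots,n_j$,
each from the empirical distribution of the one before. Call the last
empirical distribution $G$, and put $u=\sum_i1/n_i$. A resample of size
$n$ multiplies the expectation of $1-q$ by $1-1/n$. Hence
\begin{equation}\label{mean}
\Ev\tau(G)=M\Big(1-\prod_i(1-1/n_i)\Big).
\end{equation}

To find the accuracy of this clock, draw $\xi_1,\dots,\xi_4$
independently from $G$. The variance of $q(G)$ is the covariance of the
indicators of $\xi_1=\xi_2$ and $\xi_3=\xi_4$. Write $a\sim b$ if $\xi_a$
and $\xi_b$ are copies of the same original draw from $U$, and let $\rho$
be the resulting partition of $\{1,2,3,4\}$. Given $\rho$, the blocks
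carry independent uniform values. The two indicators are then
conditionally independent unless $\rho$ is $\{13|24\}$ or $\{14|23\}$, in
which case their conditional covariance is at most $1/d_0$. The
conditional mean of the first is $1/d_0+(1-1/d_0)1\{1\sim2\}$, and
similarly for the second. Therefore
\begin{align*}
\Var q(G)\le{}&\frac1{d_0}\,\Prob\big(\rho=\{13|24\}\text{ or }\{14|23\}\big)\\
&+\Big(\Prob(1\sim2,\ 3\sim4)-\Prob(1\sim2)\,\Prob(3\sim4)\Big)_+ .
\end{align*}

We can generate $\rho$ from independent variables $\omega_i^a$, uniform
on $\{1,\dots,n_i\}$, for $a=1,\dots,4$. Begin with singletons. At stages
$i=j,\dots,1$, send each block to box $\omega_i^a$, where $a$ is its
least element, and merge blocks that share a box. Let $\Gamma$ be the
graph that joins $a$ and $b$ if $\omega_i^a=\omega_i^b$ for some $i$.
Every block of $\rho$ induces a connected subgraph of $\Gamma$. A given
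forest with $e$ edges lies in $\Gamma$ with probability at most $u^e$,
because once a stage is assigned to each edge, the $e$ equalities are
independent. In particular, the two exceptional partitions have total
probability at most $2u^2$.

Suppose now that $1\sim2$ and $3\sim4$. If $\Gamma$ has no edge between
$\{1,2\}$ and $\{3,4\}$, it contains the edges $12$ and $34$. These edges
occur independently, each with probability
$1-\prod(1-1/n_i)=\Prob(1\sim2)=\Prob(3\sim4)$. Otherwise $\Gamma$ is
connected and contains one of the $16$ spanning trees, which has
probability at most $16u^3$. So $\Var q(G)\le2u^2/d_0+16u^3$. As
$d_0\ge2$,
\begin{equation}\label{var}
\Var\tau(G)\le 8M^2u^2/d_0+64M^2u^3 .
\end{equation}

\section{A Functional That Survives $M$-Bagging but Not $2M$-Bagging}

In this section $\eta\in(0,1/2]$ is a free parameter. Fix an integer $T$
with $1\le T\le M/2$. Put $\lambda=1-1/M$ and $m_t=M(1-\lambda^t)$, so
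that $m_t$ is the expected reading of the clock after $t$ resamples of
size $M$. Define
\[
\phi(F)=1\Big\{\min_{1\le t\le T}|\tau(F)-m_t|\le\frac\eta4\Big\},\qquad
\theta=\frac2{T(T+1)}\sum_{t=1}^T(T+1-t)\,B^t\phi .
\]
The weights add up to one. Thus $\theta$ is itself the $M$-bagged version
of a functional with values in $[0,1]$. Telescoping gives
\[
\theta-B\theta=\frac2{T(T+1)}\sum_{t=2}^{T+1}(B\phi-B^t\phi),
\qquad\text{so that}\qquad b_M(\theta)\le\frac2{T+1}.
\]

Next we evaluate $\theta$ and $B_N\theta$ at $U$, where $s=M/N$ lies in
$[\eta,1-\eta]$. Let $1\le t\le T$. The number $B^t\phi(U)$ is
$\Ev\phi(G)$ for $t$ resamples of size $M$. The number $B_NB^t\phi(U)$ is
$\Ev\phi(G)$ when these are preceded by one resample of size $N$. In both
cases $u\le2T/M$. By (\ref{var}) and Chebyshev's inequality, $\tau(G)$
differs from its mean by $\eta/4$ or more with probability at most
\[
p=\frac{512}{\eta^2}\Big(\frac{T^2}{d_0}+\frac{16\,T^3}M\Big).
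\]
By (\ref{mean}), the mean is $m_t$ in the first case and $m_t+s\lambda^t$
in the second. Since $m_{t+1}-m_t=\lambda^t\ge1/2$ and the $m_i$
increase, the second mean is at least $\eta/2$ away from every $m_i$.
Averaging over $t$, we find
\[
\theta(U)\ge1-p,\qquad B_N\theta(U)\le p .
\]

Finally let $K=\min(\eta\sqrt d,\,(\eta^2M)^{1/3})$, let
$0<\varepsilon<1/2$, and choose $T=\lfloor K\sqrt\varepsilon/100\rfloor$,
assuming that this is at least $1$. Then $T\le M/2$. Whether $d_0$ equals
$d$ or $M$, both $T^2/(\eta^2d_0)$ and $T^3/(\eta^2M)$ are at most
$\varepsilon/10^4$. Hence $p\le\varepsilon$, and we have proved the
following.

\medskip\noindent{\bf Theorem 1:} {\em Let $0<\eta\le1/2$ and
$0<\varepsilon<1/2$, and suppose that
$K=\min(\eta\sqrt d,\,(\eta^2M)^{1/3})\ge100/\sqrt\varepsilon$. There are
an $M$-bagged functional $\theta$ with values in $[0,1]$ and a
distribution $U$ such that
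\[
\sup_F|\theta^B_M(F)-\theta(F)|\le\frac{200}{K\sqrt\varepsilon},\qquad
\theta(U)\ge1-\varepsilon,\qquad \theta^B_N(U)\le\varepsilon
\]
for every $N$ with $\eta\le M/N\le1-\eta$.}\medskip

The failure is not caused by roughness of $\theta$. By (\ref{dual}), the
von Mises expansions of $\theta$, $\theta^B_M$ and $\theta^B_N$ all stop
at order $M$.

We always have $R_d(M,N)\ge1$. Indeed, the indicator of a single
distribution with an irrational mass has $b_n=1$ for every $n$. Taking
$\varepsilon=1/4$ in Theorem 1 when $K\ge200$, we obtain, for all $d$ and
all $N>M\ge2$,
\begin{equation}\label{lower}
R_d(M,N)\ge\max\Big(1,\ \frac{\min(\eta\sqrt d,\,(\eta^2M)^{1/3})}{800}\Big),
\quad\eta=\min\Big(\frac MN,1-\frac MN\Big).
\end{equation}

The example can also be made independent of $M$. Let $d=\infty$ and
$0<\gamma<2/3$. Let $\theta_j$ be the functional of Theorem 1 for a large
resample size $M_j$, with $\eta=1/2$ and $\varepsilon=1/4$. Put
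$\theta=\sum_jM_j^{-\gamma}\theta_j$. Among $M_i$ balls in $n$ boxes, two
share a box with probability at most $M_i^2/n$, so
$b_n(\theta_i)\le\min(1,M_i^2/n)$ by (\ref{dual}). Since $\gamma+1/3<1$,
we can let the $M_j$ grow so fast that the terms with $i\ne j$ contribute
$o(M_j^{-\gamma-1/3})$ to $b_n(\theta)$ at $n=M_j$ and at $n=2M_j$. Each
$\theta_j$ is Lipschitz in total variation, and the series converges
uniformly. This gives:

\medskip\noindent{\bf Corollary:} {\em Let the sample space be infinite
and let $0<\gamma<2/3$. There is one functional $\theta$, uniformly
continuous in total variation, such that for infinitely many $M$}
\[
b_M(\theta)\le CM^{-\gamma-1/3}\qquad\text{and}\qquad
b_{2M}(\theta)\ge M^{-\gamma}/3 .
\]

\section{The Exact Order on General Sample Spaces}

By (\ref{dual}) and (\ref{compare}), an upper bound requires us to
control the effect on $\mu_t$ of one further round of merging. Bounding
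this effect by the probability of a merger is too crude, because a few
extra mergers are hidden by the fluctuations of the earlier ones. To use
this, we spread the extra mergers over the earlier steps. The device is a
discrete form of the time averaging in Bismut's derivative formula (see
Elworthy and Li 1994). Our matrices do not commute, so there is a
correction term.

Let $\Lambda$ be the generator of Kingman's coalescent:
$\Lambda(\pi,\pi')=1$ if $\pi'$ arises from $\pi$ by merging two blocks,
$\Lambda(\pi,\pi)=-\binom{|\pi|}2$, and all other entries are zero.
Suppose $\pi'$ arises by collecting the $k$ blocks of $\pi$ into $\ell$
groups. Let $J,S,W,V$ be the statistics of Section 3 for the group sizes,
so that $\ell=k-J$. For $n\ge M$,
\[
P_n(\pi,\pi')=n(n-1)\cdots(n-\ell+1)/n^k>0 .
\]
There are $S$ ways to merge two blocks of the same group, and $W$ ways to
split one group in two. Consequently
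\begin{align}
(\Lambda P_n)(\pi,\pi')&=P_n(\pi,\pi')\Big(nS-\binom k2\Big),\label{left}\\
(P_n\Lambda)(\pi,\pi')&=P_n(\pi,\pi')\Big((n-\ell)W-\binom\ell2\Big).\label{right}
\end{align}
The rows of both matrices sum to zero, so the two factors on the right
have mean zero under $P_n(\pi,\cdot)$.

Take $n=M$. Call the factor in (\ref{left}) $Z$, and let $H$ be the
factor in (\ref{right}) minus $Z$. Since
$\binom k2-\binom\ell2=\ell J+\binom J2$,
\[
H=M(W-S)-kV+\binom J2+JV .
\]
Both $Z$ and $H$ vanish when $k=1$, and $k\le2(k-1)$ otherwise. So
(\ref{occ}), (\ref{nonlin}) and $k\le M$ give
\begin{equation}\label{scores}
\Ev Z^2\le CM(k-1)^2,\qquad \Ev H^2\le C(k-1)^4/M .
\end{equation}

Fix $t\ge1$ and put $t_0=\lfloor t/2\rfloor$ and $w=t-t_0$. Consider the
signed measures $\sigma_i=\mu_i\Lambda P_M^{\,t-i}$ for $0\le i\le t$.
Let $Z_i$ and $H_i$ be the values of $Z$ and $H$ for the transition from
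$\pi_i$ to $\pi_{i+1}$. For $i<t$, formulas (\ref{left}) and
(\ref{right}) say that
\[
\sigma_i(\pi)=\Ev\big[Z_i\,1\{\pi_t=\pi\}\big],\qquad
\sigma_{i+1}(\pi)-\sigma_i(\pi)=\Ev\big[H_i\,1\{\pi_t=\pi\}\big].
\]
The sum of $\sigma_i+(i-t_0+1)(\sigma_{i+1}-\sigma_i)$ over $t_0\le i<t$
telescopes to $w\sigma_t=w\mu_t\Lambda$. Therefore
\[
\|\mu_t\Lambda\|_1\le
\Ev\Big|\sum_{i=t_0}^{t-1}\frac{Z_i+(i-t_0+1)H_i}w\Big| .
\]
The summands are martingale differences, hence orthogonal. In this range
$i+1\ge t/2$ and $i-t_0+1\le w$, and also $t/2\le w\le t$. By
(\ref{scores}) and (\ref{moments}),
\begin{equation}\label{bernstein}
\|\mu_t\Lambda\|_1^2
\le Cw\Big(\frac M{w^2}\cdot\frac{M^2}{t^2}+\frac1M\cdot\frac{M^4}{t^4}\Big)
\le C\,\frac{M^3}{t^3}.
\end{equation}

It remains to pass from $\Lambda$ to a change of resample size. Let
$n>M$. We have
\[
\frac{P_{n-1}(\pi,\pi')}{P_n(\pi,\pi')}=c\,\Big(1-\frac\ell n\Big),\qquad
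c=\Big(1+\frac1{n-1}\Big)^k,\qquad 0\le c-1\le\frac{4k}n .
\]
This ratio is affine in $J$ with slope $c/n$, and it has mean one. So the
density of a row of $P_{n-1}-P_n$ with respect to the same row of $P_n$
is $c(J-\Ev J)/n$. By (\ref{left}), the corresponding density for
$\Lambda P_n/n^2$ is $(S-\Ev S)/n$. Their difference is
$((c-1)J-(S-J))/n$, centered at its mean. By (\ref{occ}), its mean
absolute value is at most
\[
\frac Cn\Big(\frac kn\cdot\frac k{\sqrt n}+\frac{k^{3/2}}n\Big)
\le C\,\frac{k^{3/2}}{n^2},
\]
and it is zero when $k=1$. Average over $\mu_t$ using (\ref{moments}).
Since $\|\mu_t\Lambda P_n\|_1\le\|\mu_t\Lambda\|_1$, the bound
(\ref{bernstein}) gives
\[
\|\mu_t(P_{n-1}-P_n)\|_1\le\frac C{n^2}\Big(\frac Mt\Big)^{3/2}.
\]
Summing over $n$ and applying (\ref{dual}), we obtain
\[
\|(B_n-B_{n'})B^{t+1}\|\le C\Big(\frac1n-\frac1{n'}\Big)\Big(\frac Mt\Big)^{3/2}
\qquad(M\le n<n'\le\infty,\ t\ge1).
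\]

Now let $\eta=\min(M/N,1-M/N)$. In (\ref{compare}) take $Q=B_\infty$ if
$N\ge2M$, and $Q=B_M$ otherwise. In either case the difference of
reciprocal sizes is $\eta/M$, so
\[
R_d(M,N)\le5+\sum_{t\ge1}\min\big(2,\ C\eta\sqrt M\,t^{-3/2}\big)
\le C\big(1+(\eta^2M)^{1/3}\big).
\]
The last step splits the sum at $t=\lceil(\eta^2M)^{1/3}\rceil$. For
$d\ge M$ the result matches (\ref{lower}).

\medskip\noindent{\bf Theorem 2:} {\em Let $N>M\ge2$ and
$\eta=\min(M/N,\,1-M/N)$. Every functional on every sample space
satisfies
\[
\|\theta^B_N-\theta\|\le C\big(1+(\eta^2M)^{1/3}\big)\,\|\theta^B_M-\theta\| .
\]
If $M\le d\le\infty$, the factor is optimal:}
\[
R_d(M,N)\asymp
\begin{cases}
1+(N-M)^{2/3}/M^{1/3}&\text{for } M<N\le2M,\\[1mm]
1+M/N^{2/3}&\text{for } N\ge2M .
\end{cases}
\]

On an infinite sample space the expected comparison therefore holds in
just two zones. Either $N$ is within $O(\sqrt M)$ of $M$, or $N$ is at
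least of order $M^{3/2}$.

\section{The Exact Order on Finite Sample Spaces}

For $d$ much smaller than $M^{2/3}$ we need a different upper bound. Let
$d<\infty$ and $g(G)=\int h\,dG^{\otimes k}$ with $|h|\le1$. Fix $F$, and
discard the sample points to which it gives no mass. Put
\[
v_x=\delta_x-F,\qquad
\Sigma=\sum_xF(x)\,v_x\otimes v_x=\mathrm{diag}(F)-F\otimes F,\qquad
L=\tfrac12D^2g(F)[\Sigma],
\]
where $D^rg$ is the $r$-th derivative of the polynomial $g$ on
$\mathbb R^d$. In the language of Buja and Stuetzle (2016), $2L$ is the
mean of the diagonal $\psi_2(X,X)$ of the second influence function. We
will show that for all $n\ge1$,
\begin{equation}\label{voron}
|B_ng(F)-g(F)-L/n|\le C\,d\,(k-1)^2/n^2 .
\end{equation}
What matters is that $d$ appears only to the first power, however small
the masses of $F$ are.

For $k=1$ the left side is zero. For $k\ge2$ we may add at most three
dummy arguments and symmetrize, so that $h$ is symmetric and $k=2m+1$
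with $m\ge2$. It then suffices to prove the bound $C\kappa^2$, where
$\kappa=k\sqrt d/n$.

For a signed measure $\Xi$ on $\calX^r$ with $r\le k$,
\[
D^rg(G)[\Xi]=\frac{k!}{(k-r)!}\int h\,d(\Xi\otimes G^{\otimes(k-r)}).
\]
Divide the arguments of $h$ into two groups of size $m$ and one single
argument. Let $G$ be a probability measure, let $\Xi,\Xi'$ be signed
measures on $\calX^2$, and let $\|v\|_1\le2$. Integrating out one group
against $\Xi\otimes G^{\otimes(m-2)}$ leaves a symmetric function bounded
by $[\Xi]_G$. Hence
\begin{equation}\label{deriv}
\begin{aligned}
|D^2g(G)[\Xi]|&\le k^2\,[\Xi]_G,\\
|D^3g(G)[\Xi\otimes v]|&\le2k^3\,[\Xi]_G,\\
|D^4g(G)[\Xi\otimes\Xi']|&\le k^4\,[\Xi]_G\,[\Xi']_G,\\
|D^5g(G)[\Xi\otimes\Xi'\otimes v]|&\le2k^5\,[\Xi]_G\,[\Xi']_G .
\end{aligned}
\end{equation}

Suppose that $G\ge F/4$ outside a set $\calE$, and put $\beta=F(\calE)$.
We claim that
\begin{equation}\label{tensors}
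[\Sigma]_G\le C\Big(\beta+\frac{\sqrt d}k\Big),\qquad
[v_x\otimes v_x]_G\le C\Big(\beta+1\{x\in\calE\}+\frac1{kF(x)}\Big).
\end{equation}
Both seminorms are at most $4$. So we may assume $\beta\le1/2$, and for
the second bound also $x\notin\calE$. Let $\tilde F$ be $F$ conditioned
on the complement of $\calE$. Then $\|\tilde F-F\|_1=2\beta$ and
$G\ge\tilde F/8$. Replacing $F$ by $\tilde F$ changes $\Sigma$ and
$v_x\otimes v_x$ by at most $8\beta$ in $\|\cdot\|_1$. The two new
measures have vanishing marginals. Their densities with respect to
$\tilde F\otimes\tilde F$ have $L^2$ norms at most $\sqrt d$ and
$1/\tilde F(x)\le1/F(x)$, respectively. Now (\ref{anova}) gives
(\ref{tensors}).

The case $G=F$, $\calE=\emptyset$ shows that $|L|/n\le C\kappa$. This
proves (\ref{voron}) when $\kappa\ge1$, because $|B_ng(F)-g(F)|\le2$.
Assume from now on that $\kappa<1$, so that $n>k\ge5$.

We add the draws one at a time, as in Lindeberg's method. Let
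$X_1,\dots,X_n$ be independent draws from $F$, and put
$G_j=F+\frac1n\sum_{i\le j}v_{X_i}$. These are probability measures, with
$G_0=F$ and $G_n=F_n$. For $j<n$ let $I_{j,x}$ be the segment from $G_j$
to $G_j+v_x/n$. For any polynomial $f$, Taylor's formula gives
\begin{multline}\label{taylor}
\Big|\Ev f(G_{j+1})-\Ev f(G_j)-\frac1{2n^2}\Ev D^2f(G_j)[\Sigma]\Big|\\
\le\frac1{6n^3}\,\Ev\sum_xF(x)\sup_{G\in I_{j,x}}\big|D^3f(G)[v_x^{\otimes3}]\big| .
\end{multline}

Put $\calE_j=\{y:G_j(y)<F(y)/2\}$ and $\beta_j=F(\calE_j)$. Every
$G\in I_{j,x}$ is a probability measure, and outside $\calE_j$ it
satisfies $G\ge F/2-F/n\ge F/4$. Chernoff's bound for the lower tail of a
binomial variable gives $\Prob(y\in\calE_j)\le e^{-nF(y)/8}$. By
Minkowski's inequality and $\kappa<1$,
\[
(\Ev\beta_j^2)^{1/2}\le\sum_yF(y)\,e^{-nF(y)/16}\le\frac{6d}n\le\frac{6\sqrt d}k .
\]
It follows from (\ref{tensors}) that the random variables
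\[
\max_x\sup_{G\in I_{j,x}}[\Sigma]_G\qquad\text{and}\qquad
\sum_xF(x)\sup_{G\in I_{j,x}}[v_x\otimes v_x]_G
\]
have $L^2$ norms at most $C\sqrt d/k$ and $Cd/k$, respectively.

Let $g_2(G)=D^2g(G)[\Sigma]$, with $\Sigma$ held fixed. Apply
(\ref{taylor}) to $f=g$, use (\ref{deriv}), and sum over $j$:
\[
\Big|B_ng(F)-g(F)-\frac1{2n^2}\sum_{j=0}^{n-1}\Ev g_2(G_j)\Big|
\le Cn\cdot\frac{k^3}{n^3}\cdot\frac dk=C\kappa^2 .
\]
Next apply (\ref{taylor}) to $f=g_2$. The last two bounds in
(\ref{deriv}) and the Cauchy--Schwarz inequality give, for every $j\le n$,
\[
|\Ev g_2(G_j)-g_2(F)|
\le Cn\Big(\frac{k^4}{n^2}\cdot\frac d{k^2}+\frac{k^5}{n^3}\cdot\frac{d^{3/2}}{k^2}\Big)
=Cn(\kappa^2+\kappa^3).
\]
Since $g_2(F)=2L$ and $\kappa<1$, the last two displays prove
(\ref{voron}).

To finish, let $s=M/N$ and $Q=(1-s)I+sB$, so that
$B_N-Q=(B_N-I)-s(B_M-I)$. When we apply (\ref{voron}) with $n=N$ and
$n=M$, the terms in $L$ cancel. What remains is
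$\|(B_N-Q)g\|\le Cd(k-1)^2/M^2$. For $\|\phi\|\le1$, each $h_\pi$ in
(\ref{dual}) is such a $g$ with $k=|\pi|$. By (\ref{moments}), therefore,
$\|(B_N-Q)B^t\|\le Cd/t^2$ for $t\ge1$. Now (\ref{compare}) yields
\[
R_d(M,N)\le3+\sum_{t\ge1}\min(2,\ Cd/t^2)\le C\sqrt d .
\]
Combining this with Theorem 2, and with (\ref{lower}) for $N=2M$, we have
the answer for all sample spaces.

\medskip\noindent{\bf Theorem 3:} {\em Uniformly in $M\ge2$ and
$2\le d\le\infty$,}
\[
R_d(M,2M)\ \asymp\ \sup_{N>M}R_d(M,N)\ \asymp\ \min(\sqrt d,\ M^{1/3}) .
\]

Doubling is thus, up to a constant, the worst way to increase the
resample size. Its cost grows like $\sqrt d$ until $d$ reaches about
$M^{2/3}$, after which further sample points make no difference. These
are worst-case statements over all functionals, and we have not tried to
optimize the constants.

\end{document}
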